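\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\xb}{\overline{x}}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
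\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\begin{document}
\title{\sffamily A central limit theorem and a law of the iterated logarithm
for uniquely solvable stochastic monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inclusion $0\in Ax+Bx$ in a real separable Hilbert space. Here $A$ is maximally
monotone, and the monotone operator $B$ is the expectation of a square integrable random operator
which is H\"older continuous in quadratic mean. We construct a splitting algorithm which reads
i.i.d.\ samples once, evaluates each of them at no more than five points, and stores a bounded
number of vectors. If the solution is unique, the residual after $n$ samples is, to first order,
minus the empirical mean of the noise at the solution. One choice of parameters gives a central
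limit theorem, with a covariance that is optimal in the local minimax sense. A second choice gives
almost sure strong convergence and the exact law of the iterated logarithm. No strong monotonicity,
error bound or differentiability is assumed. In infinite dimension, no method can combine almost
sure strong convergence with the central limit theorem on all such problems. For solvable problems
without uniqueness, a third choice gives almost sure strong convergence with residual
$O(\sqrt{\log\log n/n})$.
\end{abstract}

{\bf Keywords:} monotone inclusion, operator splitting, stochastic approximation,
central limit theorem, law of the iterated logarithm, asymptotic efficiency, parallel sum

{\bf Mathematics Subject Classifications (2020)}: 47H05, 62L20, 60F05, 60F15, 90C15

\section{Introduction}

Let $A$ be a maximally monotone operator and let $B$ be a single-valued monotone operator on a real
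Hilbert space. When $B$ is Lipschitzian, a zero of $A+B$ can be found by Tseng's
forward-backward-forward algorithm \cite{Tseng}, which also underlies primal-dual methods for
inclusions with parallel sums \cite{CP}. V\~u \cite{Vu} proved that this algorithm converges weakly
almost surely under random errors whose conditional root mean squares are summable. He noted that
this asks more of the errors than the stochastic gradient method does \cite[Remark~3.5]{Vu}. It
excludes the basic situation in which $B=\E F(\cdot,\xi)$ and one sample of $\xi$ arrives at each
step.

In that situation, how well can the inclusion be solved with $n$ samples? If $A=0$ and
$F(x,\xi)=x-\xi$, we are estimating a mean, and the central limit theorem and the law of the
iterated logarithm give the exact answer. Beyond this case there are two groups of results.

The first group gives exact limit laws for nondegenerate problems. These are known for smooth
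equations with a stable Jacobian \cite{PJ,Pelletier}, and for nonsmooth problems with a
nondegenerate Jacobian along an active manifold \cite{DR,DDJ}. For the sample average
approximation, which stores all the data, they are known under a generalized differentiability
condition on the solution map \cite{KR}.

The second group treats merely monotone problems and gives no limit law. Almost sure convergence is
obtained by regularization \cite{KNS}, growing batches \cite{BMSV}, two step sizes in the
unconstrained case \cite{HIMM}, or bias correction \cite{Pethick}. For Lipschitzian operators,
expected residuals of order $n^{-1/2}$ up to powers of $\log n$ are obtained in \cite{CL,YL}; see
also \cite{LK}.

We show that the exact laws need no nondegeneracy, provided that they are stated for the residual.
Suppose that $F$ is square integrable and H\"older continuous in quadratic mean, with any exponent,
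and that $A+B$ has a unique zero $\xb$. Our algorithm makes one pass over the samples
$\xi_1,\xi_2,\ldots$, evaluates each of them at no more than five points, and produces pairs
$(x_n,v_n)\in\gra A$ such that
\begin{equation}\label{e:intro}
v_n+Bx_n=-\frac1n\sum_{m=1}^n\big(F(\xb,\xi_m)-B\xb\big)+\text{remainder}.
\end{equation}
For one choice of parameters the remainder is $o(n^{-1/2})$ in probability. For another it is
$o(\sqrt{\log\log n/n})$ almost surely, and $x_n\to\xb$ strongly almost surely. The space may be
infinite dimensional, $(A+B)^{-1}$ may be discontinuous at $0$, and the operators $F(\cdot,\xi)$
need be neither monotone nor continuous. No constant of the problem has to be known. For every
solvable problem, a third choice gives almost sure strong convergence with residual
$O(\sqrt{\log\log n/n})$.

The algorithm is not Tseng's iteration. It corrects a pilot estimate, in the spirit of Le Cam's
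one-step estimators, and several of its tools are known. These are a Tikhonov pilot \cite{KNS},
control variates in a single pass \cite{FGKS}, proximal subproblems with geometrically increasing
regularization \cite{AZ,Foster,DDXZ}, and clipping \cite{NNTJ}. The new difficulty is that the pilot
has no rate of convergence and there is no Jacobian to invert. We replace linearization by the
convergence of the resolvents of $A+B$ to a constant map, which is uniform on the compact sets where
the normalized noise concentrates. This convergence has no rate either. We therefore design a
correction which certifies its own output and whose cost has no logarithmic factor, and we let the
data choose its accuracy.

Section~\ref{s:2} contains notation and preliminary results. The algorithm and the main theorem are
in Section~\ref{s:3}. Section~\ref{s:4} gives matching lower bounds and shows that, in infinite
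dimension, the first two choices of parameters cannot be merged. Section~\ref{s:5} treats composite
inclusions and minimization problems.

\section{Notation, background and preliminary results}\label{s:2}

The letter $\KK$ stands for a real separable Hilbert space. For $M\colon\KK\to2^{\KK}$, we write
$\gra M$ for the graph, $\zer M$ for the set of zeros, and $J_M=(\Id+M)^{-1}$ for the resolvent. Let
$M$ be maximally monotone. Then $J_{\lambda M}$ and $\Id-J_{\lambda M}$ are nonexpansive for every
$\lambda>0$. Since $y=J_{\lambda M}(y+\lambda w)$ for $w\in My$, it follows that
\begin{equation}\label{e:res}
(\forall c\in\KK)(\forall (y,w)\in\gra M)\quad \|c-J_{\lambda M}c\|\le\lambda\|w\|+\|c-y\|.
\end{equation}
If $Z=\zer M\ne\varnothing$ and $P_Z$ is the projection onto $Z$, then \cite[Chapter~23]{BC}
\begin{equation}\label{e:tik}
(\forall x\in\KK)\quad J_{\lambda M}x\to P_Zx\quad\text{strongly as }\lambda\to+\infty.
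\end{equation}
By nonexpansiveness, this convergence is uniform on compact sets.

The projection onto the closed ball with center $0$ and radius $R$ is denoted by $\pi_R$. Thus
\begin{equation}\label{e:clip}
\|y-\pi_Ry\|=(\|y\|-R)_+\le\|y\|^2/(4R).
\end{equation}
For a random vector $X$ we set $\|X\|_r=(\E\|X\|^r)^{1/r}$. Convergence in law is denoted by
$\Rightarrow$.

We treat two regimes together. For $n\ge16$, set
\begin{equation}\label{e:regimes}
a_n=\sqrt{q_n/n},\quad\text{where}\quad
q_n=\begin{cases}2&\text{in regime (P)},\\ 2\log\log n&\text{in regime (AS)}.\end{cases}
\end{equation}
Then $q_n\ge2$, $(a_n)$ decreases and $(na_n)$ increases. A sequence $(\chi_n)$ of nonnegative random
variables is \emph{negligible} if $\max_{N/4\le n\le N}\chi_n\to0$, in probability in regime (P) and
almost surely in regime (AS). A double sequence $(\chi_{N,d})$ \emph{vanishes} if
$\lim_d\varlimsup_N\PP(\chi_{N,d}>\eta)=0$ for every $\eta>0$ in regime (P), and if
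$\lim_d\varlimsup_N\chi_{N,d}=0$ a.s.\ in regime (AS).

\begin{lemma}[{\cite[Theorem~3.4]{Pinelis}}]\label{l:pin}
Let $(S_m)$ be a $\KK$-valued martingale with $S_0=0$. Suppose that its increments are bounded in
norm by $b$, and that the sum of their conditional second moments is at most $V$. Then
$\PP(\sup_m\|S_m\|\ge\rho)\le2(\mathrm eV/(\rho b))^{\rho/b}$ for every $\rho>0$.
\end{lemma}

\begin{lemma}\label{l:means}
Let $(\zeta_n)_{n\ge1}$ be i.i.d.\ centered square integrable random vectors in $\KK$ with covariance
operator $\Sigma$. Set $\zb_n=n^{-1}\sum_{m\le n}\zeta_m$ and
$\mathcal E=\{\Sigma^{1/2}h\mid\|h\|\le1\}$. Let $\Pi_d$ be the projection onto the span of the first
$d$ vectors of an orthonormal basis, and let $Q_d=\{\Pi_dh\mid\|h\|\le d\}$.
\begin{enumerate}
\item $\sqrt n\,\zb_n\Rightarrow\mathcal N(0,\Sigma)$. In regime {\rm(AS)}, the sequence
$(\zb_n/a_n)$ is a.s.\ relatively compact, with cluster set $\mathcal E$.
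\item In both regimes, the following double sequences vanish:
\[
\max_{N/4\le n\le N}\dist(\zb_n/a_n,Q_d)\quad\text{and}\quad
\max_{(1-1/d)N\le n\le N}\|\zb_n-\zb_N\|/a_N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): These are the central limit theorem and the compact law of the iterated logarithm in Hilbert
space \cite[Chapters~8 and~10]{LT}.

(ii): Set $S_n=n\zb_n$. In regime (P), use Doob's inequality
$\E\max_{n\le N}\|TS_n\|^2\le4N\E\|T\zeta_1\|^2$ with $T=\Id$ and $T=\Id-\Pi_d$ for the first
sequence. For the second, write $\zb_n-\zb_N=(S_n-S_N)/n+(N/n-1)\zb_N$ and apply Doob's inequality
to the sums taken backwards from $N$. In regime (AS), the first claim follows from the compactness
in (i). It reduces the second claim to finitely many coordinates. For these, the claim follows from
Strassen's theorem \cite{Strassen}: the polygonal paths of the partial sums up to time $N$,
parametrized by $[0,1]$ and divided by $Na_N$, are a.s.\ equicontinuous.
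\end{proof}

The next lemma controls high moments of a clipped recursion whose increments have only two moments.

\begin{lemma}\label{l:clip}
Let $t\ge r\ge2$, let $\kappa>0$, and let $b\in\KK$ satisfy $\|b\|\le\kappa$. Let $\GG$ be a
$\sigma$-algebra, let $X$ and $Y$ be random vectors, and let $H$ be a positive random variable.
Suppose that $X$ and $H$ are $\GG$-measurable and that
\[
\|X\|_r\le5\kappa\sqrt{rt},\quad \|H\|_r\le\kappa,\quad \E[\|Y\|^2|\GG]\le H^2,\quad
\scal{X}{\E[Y|\GG]-b}\le0 .
\]
Set $R=H\sqrt{t/r}$. Then $\|X+\pi_RY-b\|_r\le5\kappa\sqrt{r(t+1)}$.
\end{lemma}
\begin{proof}
Set $W=5\kappa\sqrt{rt}$, $\beta=\E[Y-\pi_RY|\GG]$ and $D=\pi_RY+\beta-b$. By \eqref{e:clip},
$\|\beta\|\le\frac14H\sqrt{r/t}$, so $\|\beta\|_r\le W/(20t)$. We have
$\E[D|\GG]=\E[Y|\GG]-b$. Moreover $\|D\|\le\Lambda:=R+\|\beta\|+\kappa$, where $\Lambda$ is
$\GG$-measurable and $\|\Lambda\|_r\le W/r$. Finally, $\E[\|D\|^2|\GG]\le H^2+(H+\kappa)^2$, and the
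right-hand side has $L^{r/2}$ norm at most $5\kappa^2$. Taylor's formula gives
\[
\|X+D\|^r\le\|X\|^r+r\|X\|^{r-2}\scal{X}{D}+\frac{r^2}{2}(\|X\|+\Lambda)^{r-2}\|D\|^2 .
\]
The middle term has nonpositive expectation. Conditioning on $\GG$ and using H\"older's inequality,
we get
\[
\E\|X+D\|^r\le W^r+\frac{5r^2\kappa^2}{2}\Big(W+\frac Wr\Big)^{r-2}
\le W^r\Big(1+\frac{\mathrm e\,r}{10t}\Big).
\]
Hence $\|X+D-\beta\|_r\le W(1+\frac{\mathrm e}{10t}+\frac1{20t})\le W(1+\frac1{3t})\le W\sqrt{1+1/t}$.
\end{proof}

\section{A stochastic splitting algorithm and its limit laws}\label{s:3}

\begin{problem}\label{pb}
Let $A\colon\KK\to2^{\KK}$ be maximally monotone. Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d.\ with values
in a measurable space $\Xi$, and let $F\colon\KK\times\Xi\to\KK$ be measurable, with
$\|F(x,\xi)\|_2<+\infty$ for every $x$. Suppose that $B\colon x\mapsto\E F(x,\xi)$ is monotone and that
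$Z=\zer(A+B)\neq\varnothing$. Let $(\omega_j)_{j\ge1}$ be positive numbers with
$\sum_jj^5\omega_j^2<+\infty$, and suppose that, for some $j_0\ge21$,
\begin{equation}\label{e:mod}
(\forall j\ge j_0)\quad \sup_{\|x-y\|\le2^{-j}}\|F(x,\xi)-F(y,\xi)\|_2\le\omega_j .
\end{equation}
The problem is to find a point of $Z$.
\end{problem}

The algorithm uses $(\omega_j)$ but not $j_0$. We say that $F$ is \emph{H\"older continuous in
quadratic mean} if, for some $\alpha,\beta>0$, we have $\|F(x,\xi)-F(y,\xi)\|_2\le\beta\|x-y\|^\alpha$
whenever $\|x-y\|\le1$. In that case one may take $\omega_j=\beta2^{-\alpha j}$. One may also take
$\omega_j=j^{-4}$, which requires no knowledge of $\alpha$ or $\beta$.

By subdividing a segment, we deduce from \eqref{e:mod} that, for $j\ge j_0$ and all $x,y\in\KK$,
\begin{equation}\label{e:H}
\|Bx-By\|\le\|F(x,\xi)-F(y,\xi)\|_2\le H_j(x,y):=\omega_j\big(1+2^j\|x-y\|\big).
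\end{equation}
In particular $B$ is continuous, and $M=A+B$ is maximally monotone. We set
$\FF_n=\sigma(\xi_1,\ldots,\xi_n)$.

We first describe the correction step. It receives a point $c$ and an estimate $g$ of $Bc$, and it
looks near $c$ for an approximate zero of $M+g-Bc$.

\begin{algorithm}[correction]\label{a:cor}
The input is $(c,g,\eps,q,i)$, where $c,g\in\KK$, $\eps>0$, $q\ge2$, and $i\ge2$ is an integer. Let
$j^*$ be the first $j\ge i$ such that $\omega_j\le\eps$. Set $p_i=c$, $h_i=g$, and
\[
\lambda_j=2^{-j}/\eps,\qquad t_j=\lfloor200\,jq\,\omega_j^2/\eps^2\rfloor,\qquad T_j=j^4t_j .
\]
Each occurrence of $\Delta_{j,t}(x,y)$ below consumes a new sample $\xi'$ and stands for
$\pi_R(F(x,\xi')-F(y,\xi'))$, where $R=H_j(x,y)\sqrt{t/(jq)}$.
\begin{equation}\label{e:cor}
\begin{array}{l}
\text{for }j=i,\ldots,j^*-1\\
\left\lfloor
\begin{array}{l}
z_{t_j}=p_j\\
\text{for }t=t_j,\ldots,T_j-1\\
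\left\lfloor\;
z_{t+1}=J_{\frac{\lambda_j}{t+1}A}
\Big(\dfrac{tz_t+p_j-\lambda_j(h_j+\Delta_{j,t}(z_t,p_j))}{t+1}\Big)\right.\\[3mm]
p_{j+1}=z_{T_j}\\
\text{if }\|p_{j+1}-p_j\|>7\cdot2^{-j},\text{ stop and report failure}\\[1mm]
h_{j+1}=h_j+(T_j-t_j)^{-1}\sum_{t=t_j}^{T_j-1}\Delta_{j,t}(p_{j+1},p_j)
\end{array}
\right.\\[2mm]
x=J_{\lambda_{j^*}A}(p_{j^*}-\lambda_{j^*}h_{j^*}),\qquad v=(p_{j^*}-x)/\lambda_{j^*}-h_{j^*}.
\end{array}
\end{equation}
If $\|x-p_{j^*}\|>7\cdot2^{-j^*}$, report failure. Otherwise the call \emph{succeeds} and returns
$(x,v)\in\gra A$.
\end{algorithm}

A call uses at most
\begin{equation}\label{e:cost}
400\,q\,\eps^{-2}\sum_{j\ge i}j^5\omega_j^2
\end{equation}
samples. For $k\ge1$, let $i_k$ be the least integer $i>k$ such that
$400\sum_{j\ge i}j^5\omega_j^2\le8^{-k}$.

\begin{algorithm}\label{a:main}
Fix $x_0\in\KK$, a regime in \eqref{e:regimes}, and $\FF_n$-measurable tolerances $\tau_n\ge0$. Set
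$n_l=2^{2^l}$. The following three processes run simultaneously on the same samples.

\emph{Pilot.} For $l\ge2$, let $\gamma=n_l^{-1/2}$ and $\mu=n_l^{-1/4}$. Start from $z=x_0$, perform
\begin{equation}\label{e:pilot}
z\leftarrow J_{\gamma A}\big(z-\gamma(F(z,\xi_m)+\mu(z-x_0))\big)\quad\text{for }m=n_{l-1}+1,\ldots,n_l,
\end{equation}
and call the result $\widehat c_l$.

\emph{Running mean.} For $l\ge2$ and $n_{l+1}\le n<n_{l+2}$, set
\begin{equation}\label{e:g}
c_n=\widehat c_l,\qquad g_n=\frac1{n-n_l}\sum_{m=n_l+1}^n\pi_{1/a_m}F(\widehat c_l,\xi_m).
\end{equation}

\emph{Rounds.} The first round starts at time $256$, and each further round starts when the previous
one ends. A round started at time $s$ goes through the levels $k=\lfloor\log_2s\rfloor,\ldots,2,1$, in
this order. At level $k$ it devotes the next $\lfloor2^{-k}s\rfloor$ samples to a call of
Algorithm~\ref{a:cor} with input
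\begin{equation}\label{e:input}
\big(c_s,\;g_s,\;(\tau_s+2^{-k})a_s,\;q_s,\;i_k\big).
\end{equation}
Samples which the call does not need are skipped by this process. The round ends after the first level
whose call succeeds, or after level $1$.

The output $(x_n,v_n)$ at time $n\ge1$ is the pair returned in the last successful round completed by
time $n$. Before the first success it is $(J_Ax_0,x_0-J_Ax_0)$.
\end{algorithm}

With the input \eqref{e:input}, the bound \eqref{e:cost} is at most $2^{-k}s$, so every call fits into
its allotted samples. Each sample is evaluated at one point for the pilot, at no more than two for
the running means, and at no more than two for the correction. It is then discarded. At most three
resolvents of $A$ are computed per sample, and the number of stored vectors is bounded.

\begin{theorem}\label{t:main}
In Problem~\ref{pb}, let $(x_n,v_n)_{n\ge1}$ be generated by Algorithm~\ref{a:main}, and set
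\[
\xb=P_Zx_0,\qquad u_n=v_n+Bx_n\in(A+B)x_n,\qquad \zeta_n=F(\xb,\xi_n)-B\xb .
\]
Let $\zb_n$, $\Sigma$ and $\mathcal E$ be as in Lemma~\ref{l:means}, and set $\sigma=\|\Sigma\|^{1/2}$.
\begin{enumerate}
\item Suppose that $Z$ is a singleton. In regime {\rm(P)} with $\tau_n\equiv0$, we have
$\|x_n-\xb\|\to0$ and $\sqrt n\,\|u_n+\zb_n\|\to0$ in probability. In particular,
\[
\sqrt n\,u_n\Rightarrow\mathcal N(0,\Sigma).
\]
\item Suppose that $Z$ is a singleton. In regime {\rm(AS)} with $\tau_n\equiv0$, we have
$\|x_n-\xb\|\to0$ and $\|u_n+\zb_n\|/a_n\to0$ a.s. In particular, $(u_n/a_n)$ is a.s.\ relatively
compact with cluster set $\mathcal E$, and
\[
\varlimsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;\|u_n\|=\sigma\quad\text{a.s.}
\]
\item Let $Z\ne\varnothing$ be arbitrary. In regime {\rm(AS)}, suppose that $\tau_n\to\tau$ a.s.\ for
some constant $\tau\ge\sigma$. Then $\|x_n-\xb\|\to0$ and $\varlimsup\|u_n\|/a_n\le\sigma+16\tau$ a.s.
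\end{enumerate}
\end{theorem}

The proof rests on two results. The first concerns the pilot and the running mean. Its last item
provides tolerances for Theorem~\ref{t:main}(iii) which are computed from the data.

\begin{lemma}\label{l:pilot}
With the notation of Theorem~\ref{t:main}, set $e_n=g_n-Bc_n$.
\begin{enumerate}
\item $\|c_n-\xb\|\to0$ a.s.
\item In both regimes, $(\|e_n-\zb_n\|/a_n)$ is negligible.
\item In regime {\rm(AS)}, with $l$ as in \eqref{e:g},
\[
\widehat\tau_n:=\Big(\frac1{n-n_l}\sum_{m=n_l+1}^n\|\pi_lF(\widehat c_l,\xi_m)\|^2-\|g_n\|^2\Big)_+^{1/2}
\to\sqrt{\tr\Sigma}\ge\sigma\quad\text{a.s.}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Below, $C$ denotes constants which depend only on the problem and on $x_0$.

(i): Let $x_\mu=J_{M/\mu}x_0$. By \eqref{e:res} and \eqref{e:tik}, $x_\mu$ stays bounded and tends to
$\xb$ as $l\to\infty$. It is a fixed point of \eqref{e:pilot} when $F(\cdot,\xi_m)$ is replaced by $B$.
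By \eqref{e:H}, $\E\|F(z,\xi)-Bx_\mu\|^2\le C(1+\|z-x_\mu\|^2)$ for every $z$. Since $B$ is monotone,
one step $z\mapsto z^+$ satisfies, for large $l$,
\[
\E\|z^+-x_\mu\|^2\le\big((1-\gamma\mu)^2+C\gamma^2\big)\E\|z-x_\mu\|^2+C\gamma^2
\le(1-\gamma\mu)\E\|z-x_\mu\|^2+C\gamma^2 .
\]
There are at least $n_l/2$ steps, so
$\E\|\widehat c_l-x_\mu\|^2\le C\exp(-n_l^{1/4}/2)+Cn_l^{-1/4}$. This is summable in $l$.

(ii): Let $n_{l+1}\le n<n_{l+2}$, so that $n_l\le\sqrt n$, and write $\E'=\E[\,\cdot\,|\FF_{n_l}]$. For
$m>n_l$, set
\[
Y_m=F(\xb,\xi_m),\quad Y'_m=F(\widehat c_l,\xi_m),\quad
D_m=\pi_{1/a_m}Y'_m-\pi_{1/a_m}Y_m,\quad \rho_m=\Id-\pi_{1/a_m}.
\]
By (i) and \eqref{e:mod}, $\nu_l^2:=\E'\|Y'_m-Y_m\|^2\to0$ a.s. We have
\begin{equation}\label{e:dec}
(n-n_l)e_n=\sum_m\zeta_m+\sum_m\big(\E\rho_mY_m-\rho_mY_m-\E'\rho_mY'_m\big)+\sum_m(D_m-\E'D_m),
\end{equation}
where the sums run over $n_l<m\le n$.

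The first sum, divided by $n-n_l$, differs from $\zb_n$ by $n_l(\zb_n-\zb_{n_l})/(n-n_l)$. This is
$o(n^{-1/2})$ a.s.\ by the law of large numbers.

For the second sum we use the truncation argument of \cite{deAcosta}. Set
$b_m=(\|Y_m\|-1/(2a_m))_+$. Since $\sum_{16\le m\le n}(ma_m)^{-1}\le C/a_n$, we have
\[
(\forall y\ge0)\quad\sum_{m\ge16}\frac{(y-1/(2a_m))_+}{ma_m}\le Cy^2 .
\]
Thus $\sum_m\E b_m/(ma_m)<+\infty$, and Kronecker's lemma gives
$\sum_{16\le m\le n}(b_m+\E b_m)=o(na_n)$ a.s. By \eqref{e:clip},
$\|\rho_mY'_m\|\le b_m+a_m\|Y'_m-Y_m\|^2$. The $m$th term of the second sum therefore has norm at most
$b_m+2\E b_m+a_m\nu_l^2$. As $\sum_{16\le m\le n}a_m\le2na_n$, this sum is $o(na_n)$ a.s.

For the third sum, fix $\eta>0$ and a large power of two $L$. The index $l$ is constant for
$L/2\le n<L$. Apply Lemma~\ref{l:pin} conditionally on $\FF_{n_l}$, with $b=4/a_L$ and $V=L\nu_l^2$.
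The conditional probability that the third sum has norm at least $\eta La_L$ for some $n$ in this
range is at most
\[
2\big(\mathrm e\nu_l^2/(4\eta)\big)^{\eta q_L/4}.
\]
This tends to $0$ a.s. Since $La_L\le4(n-n_l)a_n$, this settles regime (P). In regime (AS), the bound
is at most $2\mathrm e^{-q_L}=2(\log L)^{-2}$ on the event that $\nu_l$ is below a constant depending
on $\eta$. That event occurs a.s.\ for all large $l$, and we conclude by the Borel--Cantelli lemma.

(iii): The terms of the sum lie in $[0,l^2]$, and $l\le\log_2\log_2n$. By Hoeffding's inequality and
the Borel--Cantelli lemma, their average differs by $o(1)$ a.s.\ from $\E'\|\pi_lY'_m\|^2$. The latter
tends to $\E\|F(\xb,\xi)\|^2$ because $\nu_l\to0$. Finally, $g_n\to B\xb$ by (i) and (ii).
\end{proof}

The second result says that a successful correction can be trusted, and that the correction succeeds
whenever there is a nearby point with a small residual.

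\begin{proposition}\label{p:cor}
Run Algorithm~\ref{a:cor} with a deterministic input such that $i\ge j_0$, and set $e=g-Bc$. Outside
an exceptional event of probability at most $4\cdot2^{-iq}$, both of the following statements hold.
\begin{enumerate}
\item If the call succeeds, then $\|x-c\|\le14\cdot2^{-i}$ and $\|v+Bx+e\|\le16\eps$.
\item If there exist $y\in\KK$ and $w\in My+e$ with $\|y-c\|\le2^{-i}$ and $\|w\|\le\eps$, then the
call succeeds.
\end{enumerate}
\end{proposition}
\begin{proof}
For every index $j\le j^*$ which is reached, set
\[
d_j=h_j-Bp_j,\qquad y_j=J_{\lambda_j(M+d_j)}p_j,\qquad w_j=(p_j-y_j)/\lambda_j\in My_j+d_j .
\]
Note that $d_i=e$. Fix $j<j^*$, and put $r=jq$ and $\kappa=\frac35\eps\sqrt{t_j/r}$. Since
$\omega_j>\eps$, we have $t_j\ge196\,r\omega_j^2/\eps^2\ge r$. Hence
\[
\kappa\ge8\omega_j\quad\text{and}\quad5\kappa\sqrt{rt}=3\eps\sqrt{t_jt}.
\]

\emph{The inner loop.} Condition on the samples used before stage $j$, and suppose that
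$\|w_j\|\le3\eps$, that is, $\|y_j-p_j\|\le3\cdot2^{-j}$. By \eqref{e:H}, the vector $b=By_j-Bp_j$ has
norm at most $4\omega_j$. Since $w_j-h_j-b\in Ay_j$,
\begin{equation}\label{e:fix}
(\forall t\ge0)\quad y_j=J_{\frac{\lambda_j}{t+1}A}\Big(\frac{ty_j+p_j-\lambda_j(h_j+b)}{t+1}\Big).
\end{equation}
Set $X_t=t(y_j-z_t)/\lambda_j$. The resolvent is nonexpansive and $B$ is monotone, so
\[
\|X_{t+1}\|\le\|X_t+\Delta_{j,t}(z_t,p_j)-b\|\quad\text{and}\quad\scal{X_t}{Bz_t-Bp_j-b}\le0 .
\]
We claim that $\|X_t\|_r\le3\eps\sqrt{t_jt}$ for $t_j\le t\le T_j$. This holds for $t=t_j$ because
$X_{t_j}=-t_jw_j$. If it holds for $t$, then $\|z_t-y_j\|_r\le3\cdot2^{-j}$, and hence
$\|H_j(z_t,p_j)\|_r\le7\omega_j\le\kappa$. Lemma~\ref{l:clip} then gives the claim for $t+1$. For
$t=T_j$ we obtain $\|p_{j+1}-y_j\|_r\le3\cdot2^{-j}/j^2$. By Markov's inequality, the event
\begin{equation}\label{e:bad1}
\|w_j\|\le3\eps\quad\text{and}\quad\|p_{j+1}-y_j\|>6\cdot2^{-j}/j^2
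\end{equation}
has probability at most $2^{-jq}$.

\emph{The update of $h_j$.} Now make no assumption on $w_j$. Condition on the samples used to compute
$p_{j+1}$, and suppose that the test of stage $j$ is passed. Then
$H_j(p_{j+1},p_j)\le8\omega_j\le\kappa$. Apply Lemma~\ref{l:clip} inductively, with $b=Bp_{j+1}-Bp_j$,
to the partial sums of $\Delta_{j,t}(p_{j+1},p_j)-b$. This yields
\[
\|d_{j+1}-d_j\|_r\le\frac{3\eps\sqrt{t_jT_j}}{T_j-t_j}\le\frac{4\eps}{j^2}.
\]
Therefore the event
\begin{equation}\label{e:bad2}
\text{the test of stage $j$ is passed}\quad\text{and}\quad\|d_{j+1}-d_j\|>8\eps/j^2
\end{equation}
also has probability at most $2^{-jq}$.

The exceptional event is the union over $j$ of the events \eqref{e:bad1} and \eqref{e:bad2}. Its
probability is at most $4\cdot2^{-iq}$. We argue on its complement. Since $i\ge21$, we have
$\sum_{j\ge i}j^{-2}\le1/20$.

(i): Adding the inequalities checked by the tests gives $\|x-c\|\le14\cdot2^{-i}$. The vector
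\[
v+Bx+d_{j^*}=(p_{j^*}-x)/\lambda_{j^*}+Bx-Bp_{j^*}
\]
has norm at most $7\eps+8\omega_{j^*}\le15\eps$. Moreover $\|d_{j^*}-e\|\le\sum_{j\ge i}8\eps/j^2\le\eps$.

(ii): By \eqref{e:res}, $\|w_i\|\le2\eps$. Suppose that a stage $j<j^*$ is reached with
$\|w_j\|\le3\eps$. Then $\|p_{j+1}-p_j\|\le(3+6/j^2)2^{-j}$, so its test is passed. Since
$w_j+d_{j+1}-d_j\in My_j+d_{j+1}$, inequality \eqref{e:res} gives
\[
\|w_{j+1}\|\le\|w_j\|+\|d_{j+1}-d_j\|+\frac{\|p_{j+1}-y_j\|}{\lambda_{j+1}}\le\|w_j\|+\frac{20\eps}{j^2}.
\]
By induction, $j^*$ is reached and $\|w_{j^*}\|\le3\eps$. Comparing the definition of $x$ with
\eqref{e:fix} for $j=j^*$ and $t=0$, we get
$\|x-y_{j^*}\|\le4\lambda_{j^*}\omega_{j^*}\le4\cdot2^{-j^*}$. Hence $\|x-p_{j^*}\|\le7\cdot2^{-j^*}$,
and the call succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix an integer $K\ge j_0$, and let $N\ge2^{K+2}$.

\emph{Step 1: existence of nearby points with small residual.} Call a time $s$ \emph{favorable} if
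there exist $y\in\KK$ and $w\in My+e_s$ such that
\[
\|y-c_s\|\le2^{-i_K}\quad\text{and}\quad\|w\|\le(\tau_s+2^{-K})a_s .
\]
We claim that all $s\in[N/4,N]$ are favorable with probability tending to $1$ in case (i), and a.s.\
for all large $N$ in cases (ii) and (iii).

In case (iii), take $(y,w)=(\xb,e_s)$. By Lemmas~\ref{l:means} and~\ref{l:pilot}, $c_s\to\xb$ and
$\varlimsup\|e_s\|/a_s=\sigma\le\tau$ a.s., which proves the claim.

In cases (i) and (ii), take
\[
y_s=J_{M/a_s}(\xb-e_s/a_s)\quad\text{and}\quad w_s=a_s(\xb-y_s)\in My_s+e_s .
\]
For every $d$,
\[
\|y_s-\xb\|\le\frac{\|e_s-\zb_s\|}{a_s}+\dist(\zb_s/a_s,Q_d)+\sup_{h\in Q_d}\|J_{M/a_s}(\xb-h)-\xb\| .
\]
The set $Q_d$ is compact, and $P_Z$ is the constant map $\xb$. By \eqref{e:tik}, the last term tends
to $0$ as $s\to\infty$. Lemmas~\ref{l:means}(ii) and~\ref{l:pilot}(ii) now show that
$\|w_s\|/a_s=\|y_s-\xb\|$ is negligible. So is $\|y_s-c_s\|$, and the claim follows.

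\emph{Step 2: exceptional calls.} A round started at $s$ ends by time $2s$. Consider the rounds
started in $[N/4,N]$. Each of their calls of level $k$ occupies at least $2^{-k-3}N$ of the first $2N$
samples, so there are at most $2^{k+4}$ such calls. Whether a call is made, and with which input, is
determined by the samples which precede it. For $k\ge K$, Proposition~\ref{p:cor} thus applies
conditionally on those samples. Put $q=q_{\lceil N/4\rceil}$. The probability that some call of level
at least $K$ in these rounds is exceptional is at most
\[
\sum_{k\ge K}2^{k+4}\cdot4\cdot2^{-kq}\le2^{7-K(q-1)}.
\]
In regime (P), this equals $2^{7-K}$. In regime (AS), it is summable as $N$ runs through the powers of
two, so a.s.\ only finitely many calls of level at least $K$ are exceptional.

\emph{Step 3: conclusion.} Suppose that all $s\in[N/4,N]$ are favorable, and that no call of level at
least $K$ in a round started in $[N/4,N]$ is exceptional. By Proposition~\ref{p:cor}(ii), each of these
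rounds succeeds at a level $k\ge K$, and hence lasts at most $2^{1-K}N$ time units.

The round in progress at time $N$ started after $N/2$. The preceding round therefore started at some
time $s>N/4$, and it produced $(x_N,v_N)$. Proposition~\ref{p:cor}(i) gives
\begin{equation}\label{e:final}
\begin{cases}
(1-2^{2-K})N\le s\le N,\\
\|x_N-\xb\|\le14\cdot2^{-K}+\|c_s-\xb\|,\\
\|u_N+\zb_N\|\le16(\tau_s+2^{-K})a_s+\|e_s-\zb_s\|+\|\zb_s-\zb_N\|.
\end{cases}
\end{equation}
By Steps 1 and 2, \eqref{e:final} holds with probability at least $1-2^{7-K}-o(1)$ in case (i), and
a.s.\ for all large $N$ in cases (ii) and (iii).

Divide the last line by $a_N$, and note that $a_s/a_N\le\sqrt{N/s}$. Let $N\to\infty$ and then
$K\to\infty$, using Lemmas~\ref{l:means}(ii) and~\ref{l:pilot}. In case (i), $\|x_N-\xb\|$ and
$\|u_N+\zb_N\|/a_N$ tend to $0$ in probability. In cases (ii) and (iii), $\|x_N-\xb\|\to0$ and
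$\varlimsup\|u_N+\zb_N\|/a_N\le16\tau$ a.s., where $\tau=0$ in case (ii). The remaining assertions
follow from Lemma~\ref{l:means}(i).
\end{proof}

A local expansion of $(A+B)^{-1}$ turns Theorem~\ref{t:main} into limit laws for the points $x_n$.
The algorithm does not need to know the expansion.

\begin{corollary}\label{c:x}
In Problem~\ref{pb}, suppose that $Z=\{\xb\}$. Let $S\colon\KK\to\KK$ be continuous and positively
homogeneous of degree $\rho>0$, and suppose that
\[
y-\xb=Sw+o(\|w\|^\rho)\quad\text{as }(y,w)\to(\xb,0)\text{ in }\gra(A+B).
\]
In the setting of Theorem~\ref{t:main}{\rm(i)}, $n^{\rho/2}(x_n-\xb)\Rightarrow SG$, where
$G\sim\mathcal N(0,\Sigma)$. In the setting of Theorem~\ref{t:main}{\rm(ii)}, the cluster set of
$(a_n^{-\rho}(x_n-\xb))$ is a.s.\ $S(\mathcal E)$.
\end{corollary}
\begin{proof}
We have $a_n^{-\rho}(x_n-\xb)=S(u_n/a_n)+o(\|u_n/a_n\|^\rho)$, in probability or a.s.\ according to the
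regime. Apply Theorem~\ref{t:main} and the continuity of $S$.
\end{proof}

For $\rho=1$ and linear $S$, this is the Gaussian law $\mathcal N(0,S\Sigma S^*)$ familiar from
\cite{PJ,DDJ}. For $\rho=1$ and nonlinear $S$, it is a law of the type found in \cite{KR} for the
sample average approximation. The next example allows $\rho\neq1$.

\begin{example}
Let $\KK=\RR$, $A=0$ and $F(x,\xi)=\mathbf 1_{\xi\le x}-1/2$. Suppose that the distribution function
$\Phi$ of $\xi$ is H\"older continuous, and that $\Phi(x)-1/2\sim\sign(x)|x|^{1/\rho}$ as $x\to0$. Since
$\|F(x,\xi)-F(y,\xi)\|_2^2=|\Phi(x)-\Phi(y)|$, Corollary~\ref{c:x} applies. In the setting of
Theorem~\ref{t:main}(i),
\[
n^{\rho/2}x_n\Rightarrow\sign(G)|G|^\rho,\qquad G\sim\mathcal N(0,1/4).
\]
This is Smirnov's limit law for the sample median \cite{Smirnov}. Here it is attained without storing
the data and without knowing $\rho$.
\end{example}

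\begin{remark}
Theorem~\ref{t:main} is an asymptotic statement about each fixed problem. The time after which
\eqref{e:final} holds depends on the speed of convergence in \eqref{e:tik}, and we claim no uniformity
over problems. The numerical constants in the algorithm and in part (iii) have not been optimized.
The proof uses in an essential way that a sample can be evaluated at several points. If each sample
yields only one noisy value, a logarithmic loss in the worst-case residual is unavoidable
\cite{Foster}.
\end{remark}

\section{Optimality of the limit laws}\label{s:4}

In this section a \emph{method} is any sequence of pairs $(x'_n,v'_n)\in\gra A$ which are measurable
functions of $\xi_1,\ldots,\xi_n$. It may know $A$ and $F$, and its memory and computation are
unrestricted. Its residual is $v'_n+Bx'_n$. When $A$ is set-valued, the residual thus depends on the
reported element $v'_n$ of $Ax'_n$.

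We first show that the covariance in Theorem~\ref{t:main}(i) is optimal for each problem, under local
perturbations of the sampling law as in \cite{DR,DDJ}. Let $P$ be the law of $\xi$, and let
$\mathcal T$ be the space of bounded measurable functions $\phi\colon\Xi\to\RR$ with $\E\phi(\xi)=0$.
For large $n$, let $\PP_{n,\phi}$ be the law of $n$ independent samples from $(1+\phi/\sqrt n)P$, and
let $B_{n,\phi}$ be the corresponding mean of $F$. This operator is monotone if the operators
$F(\cdot,\xi)$ are, but we do not require this.

\begin{proposition}\label{p:lam}
In Problem~\ref{pb}, suppose that $Z=\{\xb\}$, and let $G\sim\mathcal N(0,\Sigma)$. Every method such
that $\|x'_n-\xb\|\to0$ in probability satisfies, for every $\rho>0$,
\[
\sup_{I\subset\mathcal T\text{ finite}}\;\varliminf_{n\to\infty}\;\max_{\phi\in I}\;
\PP_{n,\phi}\big(\sqrt n\,\|v'_n+B_{n,\phi}x'_n\|>\rho\big)\ge\PP(\|G\|>\rho).
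\]
The method of Theorem~\ref{t:main}{\rm(i)} satisfies $\sqrt n\,(v_n+B_{n,\phi}x_n)\Rightarrow G$ under
$\PP_{n,\phi}$, for every $\phi\in\mathcal T$.
\end{proposition}
\begin{proof}
Regard $\theta_n=B\xb-v'_n-Bx'_n$ as an estimator of $B_{n,\phi}\xb$, the mean of $F(\xb,\xi)$ under the
perturbed law. We have
\[
v'_n+B_{n,\phi}x'_n=(B_{n,\phi}\xb-\theta_n)
+n^{-1/2}\int\phi\,\big(F(x'_n,\cdot)-F(\xb,\cdot)\big)\,dP .
\]
By \eqref{e:mod}, the integral tends to $0$ in probability. By contiguity, it does so under
$\PP_{n,\phi}$ as well.

The experiments are locally asymptotically normal, and $\mathcal T$ is dense among the centered
functions of $L^2(P)$. The mean has derivative $\phi\mapsto\E[\phi(\xi_1)\zeta_1]$. The local
asymptotic minimax theorem \cite[Theorem~3.11.5]{VW}, with the loss $\mathbf 1_{\|\cdot\|>\rho'}$,
therefore gives the stated inequality for $B_{n,\phi}\xb-\theta_n$ and any radius $\rho'$. Letting
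$\rho'\downarrow\rho$ proves the first claim.

For our method, $\theta_n=B\xb-u_n$ differs from the sample mean of $F(\xb,\xi_m)$ by $o(n^{-1/2})$ in
probability. The second claim follows from contiguity and Le Cam's third lemma.
\end{proof}

For additive Gaussian noise, the constant in Theorem~\ref{t:main}(ii) cannot be lowered either. Taking
$C=\Id$ below also shows that the order in Theorem~\ref{t:main}(iii) is optimal.

\begin{proposition}\label{p:lil}
Let $C\colon\KK\to\KK$ be continuous and let $F(x,\xi)=Cx+\xi$. Suppose that
$\xi\sim\mathcal N(\theta h,\Sigma)$, where $\theta\in\RR$, $\|h\|=1$, $\Sigma h=\sigma^2h$ and
$\sigma^2=\|\Sigma\|>0$. For every method and for Lebesgue almost every $\theta$,
\[
\varlimsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\|v'_n+Cx'_n+\theta h\|\ge\sigma\quad\text{a.s.}
\]
\end{proposition}
\begin{proof}
The norm is at least $|\theta-T_n|$, where $T_n=-\scal{v'_n+Cx'_n}{h}$. Give $\theta$ the prior
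$\mathcal N(0,\sigma^2)$ and set $\theta_n=\E[\theta|\FF_n]$. Then
$\theta-\theta_n\sim\mathcal N(0,\sigma^2/(n+1))$. For $n'>n$, the increment $\theta_{n'}-\theta_n$ is
independent of $\FF_n$, centered and Gaussian, with variance $\sigma^2(\frac1{n+1}-\frac1{n'+1})$.

Fix an integer $R\ge2$, put $m_k=R^k$, and let $s_k\in\{-1,1\}$ be the sign of
$\theta_{m_k}-T_{m_k}$. Then
\[
|\theta-T_{m_k}|\ge s_k(\theta_{m_{k+1}}-\theta_{m_k})-|\theta-\theta_{m_{k+1}}| .
\]
Since $s_k$ is $\FF_{m_k}$-measurable, the variables $s_k(\theta_{m_{k+1}}-\theta_{m_k})$ are
independent centered Gaussian variables. Divide by $\sqrt{2\log k/m_k}$. By the Borel--Cantelli lemmas,
the upper limit of the right-hand side is a.s.\ at least $\sigma(\sqrt{1-1/R}-\sqrt{1/R})$. As
$\log\log m_k\sim\log k$, it remains to let $R\to\infty$ and to apply Fubini's theorem.
\end{proof}

One may ask for a single method which has both the central limit theorem of Theorem~\ref{t:main}(i)
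and the almost sure strong convergence of Theorem~\ref{t:main}(ii). In infinite dimension there is
none, even for affine equations with bounded noise.

Let $\KK=\ell^2$ and $A=0$. A sample $\xi=(\eta_j,\eta'_j)_{j\ge1}$ consists of independent random
signs, and
\[
F(x,\xi)=(\eta_jx_j-2^{-j}\eta'_j)_{j\ge1}.
\]
Each $F(\cdot,\xi)$ is $1$-Lipschitzian. The parameter space is
\[
\Theta=\Big(\prod_{j\ge1}\left]0,4^{-j}\right[\Big)\times\{z\in\ell^2\mid\|z\|<1\}.
\]
For $\vartheta=(d,z)\in\Theta$, let $\PP_\vartheta$ be the law of i.i.d.\ samples with $\E\eta_j=d_j$ and
$\E\eta'_j=2^jd_jz_j$. The mean operator is $B_\vartheta x=(d_j(x_j-z_j))_{j\ge1}$. It is monotone, and
$z$ is its unique zero.

\begin{theorem}\label{t:no}
There is no method such that, for every $\vartheta\in\Theta$, the sequence $(x'_n)$ converges strongly
$\PP_\vartheta$-a.s.\ and $(\sqrt n\,\|B_\vartheta x'_n\|)$ is bounded in $\PP_\vartheta$-probability.
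\end{theorem}
\begin{proof}
Suppose that such a method exists. With the product topology, $\Theta$ is a Polish space. The law of
finitely many samples is continuous in $\vartheta$ for the total variation distance. This remains true
if some $d_j$ is allowed to vanish.

For integers $C\ge1$, the sets
\[
\Gamma_C=\big\{\vartheta\in\Theta\mid(\forall n)\;\PP_\vartheta(\sqrt n\,\|B_\vartheta x'_n\|>C)\le1/5\big\}
\]
are closed, by Fatou's lemma, and they cover $\Theta$. By Baire's theorem, some $\Gamma_C$ contains a
nonempty open set $V\times\{z\mid\|z-z^0\|<2\rho\}$. Put
\[
U=V\times\{z\mid\|z-z^0\|<\rho\}\quad\text{and}\quad
E_{N,n}=\Big\{\max_{N\le m\le n}\|x'_m-x'_N\|\le\rho/3\Big\}.
\]
The sets $\Lambda_N=\{\vartheta\mid(\forall n\ge N)\;\PP_\vartheta(E_{N,n})\ge4/5\}$ are closed, and they
cover $\Theta$ because of almost sure convergence. Hence some $\Lambda_N\cap U$ has an interior point
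$(d,z)$.

Fix $j$ so large that $d_j$ can be changed arbitrarily in $\left]0,4^{-j}\right[$ without leaving
$\Lambda_N\cap U$. Let $\PP_0$ be the law obtained by setting $d_j=0$. By continuity,
$\PP_0(E_{N,n})\ge4/5$ for all $n\ge N$. Let $\PP_n^\pm$ be the laws obtained by replacing $d_j$ by
$3C/(\rho\sqrt n)$ and $z_j$ by $z_j\pm\rho$. For large $n$ these parameters belong to $\Gamma_C$. The
$j$th coordinate of $x'_n$ therefore satisfies
\begin{equation}\label{e:alt}
\PP_n^\pm\big(|x'_{n,j}-(z_j\pm\rho)|\le\rho/3\big)\ge4/5 .
\end{equation}

For one sample, the density of $\PP_n^\pm$ with respect to $\PP_0$ has second moment at most $1+C'/n$,
where $C'$ does not depend on $n$. This has two consequences. First, with $m=\lfloor\sqrt n\rfloor$, the
total variation distance between $\PP_n^\pm$ and $\PP_0$ on $\FF_m$ tends to $0$. Second,
$\PP_n^\pm(E)^2\le\mathrm e^{C'}\PP_0(E)$ for every $E\in\FF_n$.

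The events $E_{N,n}$ decrease with $n$, so $\PP_0(E_{N,m}\smallsetminus E_{N,n})\to0$. The two
consequences above give $\varliminf_n\PP_n^\pm(E_{N,n})\ge4/5$. Together with \eqref{e:alt}, this shows
that the events
\[
E^\pm=\big\{|x'_{N,j}-(z_j\pm\rho)|\le2\rho/3\big\}\in\FF_N
\]
satisfy $\PP_0(E^\pm)=\lim_n\PP_n^\pm(E^\pm)\ge3/5$. They are disjoint, which is a contradiction.
\end{proof}

\section{Monotone inclusions involving parallel sums}\label{s:5}

We return to the composite inclusion of \cite{CP} and \cite[Problem~4.1]{Vu}. All of its single-valued
and linear operators are now accessed through samples. We write
$B\,\square\,D=(B^{-1}+D^{-1})^{-1}$ for the parallel sum.

\begin{problem}\label{pb2}
Let $\HH,\GG_1,\ldots,\GG_m$ be real separable Hilbert spaces, let $z\in\HH$, and let $r_i\in\GG_i$. Let
$A$ on $\HH$ and $B_i$ on $\GG_i$ be maximally monotone. Let $C=\E F_0(\cdot,\xi)$ on $\HH$ and
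$D_i^{-1}=\E F_i(\cdot,\xi)$ on $\GG_i$ be monotone, where $F_0,\ldots,F_m$ are measurable, square
integrable, and H\"older continuous in quadratic mean. Let $L_i(\xi)\colon\HH\to\GG_i$ be random bounded
linear operators with $\E\|L_i(\xi)\|^2<+\infty$ and mean $L_i$. The primal inclusion, which we assume to
have a solution, is
\begin{equation}\label{e:primal}
z\in Ax+\sum_{i=1}^mL_i^*\big((B_i\,\square\,D_i)(L_ix-r_i)\big)+Cx .
\end{equation}
The dual inclusion is
\begin{equation}\label{e:dual}
(\forall i\in\{1,\ldots,m\})\quad
-r_i\in-L_i(A+C)^{-1}\Big(z-\sum_{k=1}^mL_k^*y_k\Big)+B_i^{-1}y_i+D_i^{-1}y_i .
\end{equation}
\end{problem}

On $\KK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$, with generic point $\boldsymbol x=(x,y_1,\ldots,y_m)$,
define
\begin{align*}
\boldsymbol A\boldsymbol x&=(Ax-z)\times(r_1+B_1^{-1}y_1)\times\cdots\times(r_m+B_m^{-1}y_m),\\
\boldsymbol F(\boldsymbol x,\xi)&=\Big(F_0(x,\xi)+\sum_{i=1}^mL_i(\xi)^*y_i,\;
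\big(F_i(y_i,\xi)-L_i(\xi)x\big)_{1\le i\le m}\Big),
\end{align*}
and $\boldsymbol B=\E\boldsymbol F(\cdot,\xi)$. The zeros of $\boldsymbol A+\boldsymbol B$ are the
Kuhn--Tucker points. Since
\[
J_{\gamma\boldsymbol A}\boldsymbol x=\big(J_{\gamma A}(x+\gamma z),
(J_{\gamma B_i^{-1}}(y_i-\gamma r_i))_{1\le i\le m}\big),
\]
Algorithm~\ref{a:main} uses each operator of Problem~\ref{pb2} separately.

\begin{corollary}\label{c:pd}
In Problem~\ref{pb2}, apply Algorithm~\ref{a:main} to $(\boldsymbol A,\boldsymbol F)$ with
$\omega_j=j^{-4}$. Let $(\boldsymbol x_n,\boldsymbol v_n)$ be its output, and let
$\boldsymbol u_n=\boldsymbol v_n+\boldsymbol B\boldsymbol x_n$ be the Kuhn--Tucker residual.
\begin{enumerate}
\item In regime {\rm(AS)} with $\tau_n=\widehat\tau_n$, the sequence $(\boldsymbol x_n)$ converges
strongly a.s.\ to a point $\overline{\boldsymbol x}=(\xb,\overline y_1,\ldots,\overline y_m)$, where $\xb$
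solves \eqref{e:primal} and $(\overline y_i)_{1\le i\le m}$ solves \eqref{e:dual}. If $\Sigma$ is the
covariance of $\boldsymbol F(\overline{\boldsymbol x},\xi)$, then
\[
\varlimsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\|\boldsymbol u_n\|\le17\sqrt{\tr\Sigma}\quad\text{a.s.}
\]
\item Suppose that the Kuhn--Tucker point is unique and that $\tau_n\equiv0$. In regime {\rm(AS)}, the
above upper limit equals $\|\Sigma\|^{1/2}$ a.s. In regime {\rm(P)},
$\sqrt n\,\boldsymbol u_n\Rightarrow\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The operator $\boldsymbol A$ is maximally monotone. The operator $\boldsymbol B$ is the sum of a monotone
operator and a skew linear operator, and $\boldsymbol F$ is H\"older continuous in quadratic mean. A point
$\boldsymbol x$ is a zero of $\boldsymbol A+\boldsymbol B$ if and only if
\[
z-\sum_{i=1}^mL_i^*y_i\in Ax+Cx\quad\text{and}\quad
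(\forall i)\;\;y_i\in(B_i\,\square\,D_i)(L_ix-r_i).
\]
Such a point exists because \eqref{e:primal} is solvable, and it provides solutions to \eqref{e:primal}
and \eqref{e:dual}. Now apply Theorem~\ref{t:main} and Lemma~\ref{l:pilot}(iii).
\end{proof}

In \cite[Corollary~4.2]{Vu}, the errors are summable and strong convergence is obtained under uniform
monotonicity. Neither condition appears in Corollary~\ref{c:pd}.

\begin{example}
In Problem~\ref{pb}, let $A=\partial f$ and $B=\nabla h$, where $f$ is proper, lower semicontinuous and
convex, and $h$ is convex and differentiable. Since $u_n\in\partial(f+h)(x_n)$,
\[
(f+h)(x_n)-\min(f+h)\le\|u_n\|\,\|x_n-\xb\| .
\]
In the setting of Theorem~\ref{t:main}(iii), the left-hand side is thus $o(\sqrt{\log\log n/n})$ a.s. In
the setting of Theorem~\ref{t:main}(i), where the minimizer is unique, it is $o(n^{-1/2})$ in
probability.

The sampled losses may be nonsmooth. In quantile regression at level $\theta$, one has
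$\xi=(a,b)\in\KK\times\RR$ and $F(x,\xi)=(\mathbf 1_{b\le\scal{a}{x}}-\theta)a$. If $\E\|a\|^3<+\infty$ and
the conditional density of $b$ given $a$ is uniformly bounded, then $F$ is H\"older continuous in
quadratic mean with exponent $1/2$.
\end{example}

\end{document}
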